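# Anytime Optimization via Smooth Exact Penalty Functions of Minimal Differential Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient flow of the classical continuously differentiable exact penalty function can leave the feasible set. This paper asks whether another formula in the derivatives of the objective at the current point can do better. We determine how many derivatives such a formula needs, for every compact feasible set satisfying standard constraint qualifications. Preserving feasibility takes one derivative, or two when equalities and active inequalities are both present. Decreasing the objective as well takes one more exactly when the feasible set has a corner and the gradient must be Hölder continuous with exponent above $1/2$. In particular, three derivatives always suffice for a Lipschitz gradient, and they are already necessary for three agents sharing a resource. The constructions require one strongly convex subproblem per evaluation. With inequality constraints only, they make gradient descent with a constant stepsize a feasible descent method.

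## I. Introduction

An optimization algorithm that supplies set points to a physical system may be interrupted before it converges. It should then return a point that is feasible and, preferably, no worse than the initial one. Smooth exact penalty functions reduce a constrained problem to plain gradient descent, but exactness only concerns where the trajectories end. Srivastava and Cortés [1, Prop. II.3] examined what happens along the way for the penalty function of Di Pillo and Grippo. They showed that its gradient flow preserves feasibility when all constraints are equalities, or when the only constraint is one inequality, and that it can fail to do so otherwise. We ask whether this failure belongs to that formula or to smooth exact penalization itself.

*Literature review:* The smooth exact penalty functions of [2]–[4] are formulas in the problem data and their first derivatives at the current point. The later variants [5], [6] respect bounds or a convex set by keeping them as explicit constraints. Anytime dynamics have instead been designed directly as vector fields. The safe gradient flow [7] is Lipschitz, preserves feasibility and decreases the objective, but it is not constructed as the gradient of a function. We know of no earlier smooth exact penalty function whose gradient flow preserves general constraints, and of no lower bound for this problem.

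Several of our ingredients have precedents. Our subproblem perturbs the quadratic program of [7], and using such an optimal value as a smooth merit function is the idea of the forward-backward envelope [8]. Envelopes with nonquadratic proximal terms are studied in [9]. Tilting a search direction into the feasible set is standard in feasible sequential quadratic programming [10]; here the tilted direction must also be a gradient. Our treatment of equalities is a Taylor-expanded form of constraint dissolving [11]. The lower bound at corners uses Haar's inequality [12].

*Statement of contributions:* Call a penalty function *anytime* if its gradient flow preserves feasibility, and *monotone* if, in addition, the objective never increases along feasible trajectories. A *corner* is a feasible point at which at least two inequalities are active. Our first contribution is the construction of monotone exact penalty functions for general nonconvex constraints. The second is a set of matching lower bounds. Together (Theorem VI.4), they give the following least orders of differentiation for a formula of class $C^{1,\alpha}$.

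| Constraints active somewhere | Anytime | Monotone, $\alpha\le 1/2$ | Monotone, $\alpha>1/2$ |
|---|---|---|---|
| Equalities only | 1 | 1 | 1 |
| Inequalities only, no corner | 1 | 1 | 1 |
| Inequalities only, with a corner | 1 | 1 | 2 |
| Both kinds, no corner | 2 | 2 | 2 |
| Both kinds, with a corner | 2 | 2 | 3 |

Each entry holds for every feasible set of the stated type.

## II. Preliminaries

This section fixes the standing assumptions and records two lemmas, both proved in the appendix.

*Notation:* A prime denotes transposition, $a_+$ is the componentwise positive part of $a$, $\mathbf 1$ is the vector of ones, and $e_i$ is the $i$th coordinate vector. Vectors carry the Euclidean norm, and matrices and tensors the operator norm. We write $D$ for the Jacobian, and $\nabla g$ for the matrix with columns $\nabla g_j$. The $k$-jet of $f$ is $j^kf=(f,\nabla f,\dots,\nabla^kf)$. A function is of class $C^{1,\alpha}$ if its derivative is locally $\alpha$-Hölder, with $C^{1,0}=C^1$.

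*Constrained optimization:* Consider

$$\min_{x\in\mathcal D} f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are $C^\infty$, and $0\le p<n$. The set $\mathcal D$ is compact, and the feasible set $\mathcal F$ is nonempty and lies in its interior. We assume throughout:

- (LICQ) At each $x\in\mathcal F$, the gradients of the equalities and of the active inequalities are linearly independent.
- (EMFCQ) At each $x\in\mathcal D$, $\nabla h$ has rank $p$, and some $y$ satisfies $\nabla h'y=0$ and $\nabla g_j'y<0$ for all $j$ with $g_j(x)\ge0$.

Let $\Pi=I-\nabla h(\nabla h'\nabla h)^{-1}\nabla h'$, with $\Pi=I$ if $p=0$. The gradient and Hessian of a function $\sigma$ along the level sets of $h$ are $\operatorname{grad}\sigma=\Pi\nabla\sigma$ and the symmetric matrix $\operatorname{Hess}\sigma=\Pi\,D(\operatorname{grad}\sigma)\,\Pi$. Set $q=\operatorname{grad}f$, $G=\operatorname{diag}(g)$, and $J=\Pi\nabla g$, with columns $J_j$. Define

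$$N=J'J+G^2,\qquad \lambda=-N^{-1}J'q. \tag{2}$$

By LICQ, $N$ is positive definite near $\mathcal F$. A feasible point is a KKT point if and only if $q+Ju=0$ for some $u\ge0$ with $u'g=0$, and then $u=\lambda$. We measure infeasibility by $w=\|g_+\|^2+\|h\|^2$.

**Lemma II.1** *(Error bounds):* There is $c>0$ such that $\|\nabla w\|\ge c\sqrt w$ and $\sqrt w\ge c\operatorname{dist}(\cdot,\mathcal F)$ on $\mathcal D$.

*Smooth exact penalty functions:* The function $\lambda$ is the multiplier function of [3], [4] with the equality multipliers eliminated. With $\mu=-(\nabla h'\nabla h)^{-1}\nabla h'(\nabla f+\nabla g\,\lambda)$, the penalty function used in [1], for its parameter $\gamma=1$, is

$$f^\epsilon=f+\mu'h+\tfrac1\epsilon\Big(\|h\|^2+\|(g+\tfrac\epsilon2\lambda)_+\|^2-\|\tfrac\epsilon2\lambda\|^2\Big). \tag{3}$$

*Differential inequalities:* We use the following form of the inequality in [12].

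**Lemma II.2** *(Haar's inequality):* Let $L>0$, and let $\psi$ be $C^1$ on the cone $\{(\zeta,r): r\ge0,\ \|\zeta-\zeta_0\|\le L(r_1-r)\}$. Suppose $\psi$ equals a constant $\psi^0$ on the base $r=0$, and $|\psi_r|\le L\|\nabla_\zeta\psi\|+M$ on the cone, with $M\ge0$. Then $|\psi-\psi^0|\le Mr$ on the cone.

## III. Problem Statement

We fix the constraints and let the objective vary. A *penalty rule of order $k$ and class $C^{1,\alpha}$* is a family $\{\Phi^\epsilon\}_{\epsilon>0}$ of $C^{1,\alpha}$ functions, each defined on an open set of pairs consisting of a point and a $k$-jet. It assigns to $f$ the penalty function and the dynamics

$$P(x)=\Phi^\epsilon(x,j^kf(x)),\qquad \dot x=-\nabla P(x). \tag{4}$$

For instance, (3) has order one and class $C^{1,1}$. A rule of order $k$ is also a rule of every higher order.

A property holds *for small $\epsilon$* if there is an integer $\ell$ such that every $R>0$ has a threshold $\bar\epsilon>0$ with the following feature. The property is true whenever $\epsilon\le\bar\epsilon$ and the derivatives of $f$ of orders $0,\dots,\ell$ are bounded by $R$ on $\mathcal D$. We call a rule

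- *exact* if, for small $\epsilon$, $P$ is defined on $\mathcal D$, its critical points in $\mathcal D$ are the KKT points of (1), and its minimizers over $\mathcal D$ are the solutions of (1);
- *anytime* if, for small $\epsilon$, every trajectory of (4) that starts in $\mathcal F$ remains in $\mathcal F$;
- *monotone* if it is anytime and, for small $\epsilon$, $f$ is nonincreasing along these trajectories.

We seek the least order of an exact anytime rule and of an exact monotone rule. Sections IV and V give the constructions, for which $\ell=4$ suffices. In those sections, the constants in $O(\cdot)$ depend on the constraints and on $R$, but not on $\epsilon$ or on the point. Section VI shows that the constructions have minimal order.

*Remark 1 (Scope of the model):* The function $\Phi^\epsilon$ may depend on the constraints in any way, so the lower bounds allow arbitrary preprocessing of the feasible set. The two restrictions are that $f$ is examined only at the current point, as in [1]–[5], and that one threshold serves a bounded family of objectives. Constructions that evaluate $f$ at other points, such as [11], are outside the model. •

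## IV. From Cores to Penalty Functions

We divide the design into two parts. A *core* handles the inequalities near $\mathcal F$, along the level sets of $h$. This section turns any core into a penalty rule on all of $\mathcal D$.

Let $\mathcal T=\{x\in\mathcal D: w(x)\le2\epsilon^2\}$. By Lemma II.1, its points are within $O(\epsilon)$ of $\mathcal F$. Let $\theta(x)$ be a smooth vector function of $(x,j^kf(x))$, independent of $\epsilon$, and defined for all jets and all $x$ near $\mathcal F$. We call $E(x)=\Psi^\epsilon(\theta(x))$ a *core of order $k$ and exponent $\alpha\in(0,1]$* if the following hold for small $\epsilon$.

**(A1)** Fix any $K>0$, on which the threshold and constants may depend. For each $x_0\in\mathcal F$, the function $\Psi^\epsilon$ is $C^1$ on the open ball of radius $K\epsilon$ about $\theta(x_0)$. On this ball, $\Psi^\epsilon=f(x_0)+O(\epsilon)$, $D\Psi^\epsilon=O(1)$, and

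$$D\Psi^\epsilon(\theta)-D\Psi^\epsilon(\hat\theta)=O\big((\|\theta-\hat\theta\|/\epsilon)^\alpha\big).$$

**(A2)** $J_j'\operatorname{grad}E\ge0$ at every $x\in\mathcal T$ with $g_j(x)\ge0$.

**(A3)** At $x\in\mathcal F$, $\operatorname{grad}E=0$ if and only if $x$ is a KKT point, and then $E=f$.

The core is *monotone* if it also satisfies

**(A4)** $q'\operatorname{grad}E\ge0$ on $\mathcal F$.

To preserve the equalities, the normal component of the gradient must vanish exactly on $\mathcal F$. We achieve this by extrapolating the data along a Newton step for $h$. Set

$$d=-\nabla h(\nabla h'\nabla h)^{-1}h,\qquad \tilde\theta=\theta+(D\theta)d,\qquad \tilde E=\Psi^\epsilon(\tilde\theta),$$

with $d=0$ if $p=0$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$P=f+\chi(w/\epsilon^2)(\tilde E-f)+\epsilon^{-2}w^{(1+\alpha)/2}, \tag{5}$$

where the middle term is zero when $w>2\epsilon^2$.

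**Proposition IV.1** *(Penalty rule generated by a core):* For a core of order $k$ and exponent $\alpha$, formula (5) is an exact anytime rule of class $C^{1,\alpha}$. It has order $k$ if $p=0$ and order $k+1$ otherwise, and it is monotone if the core is. Moreover, for small $\epsilon$,

$$\nabla w'\nabla P>0\quad\text{on }\mathcal D\setminus\mathcal F. \tag{6}$$

*Proof:* On $\mathcal T$ we have $d=O(\|h\|)$ and $Dd=\Pi-I+O(\|h\|)$. Therefore

$$\tilde\theta=\theta+O(\|h\|),\qquad D\tilde\theta=(D\theta)\Pi+O(\|h\|).$$

If $x_0$ is a feasible point nearest to $x\in\mathcal T$, both $\theta(x)$ and $\tilde\theta(x)$ are within $O(\epsilon)$ of $\theta(x_0)$. By (A1), on $\mathcal T$ we have $\tilde E-f=O(\epsilon)$, $\nabla\tilde E=O(1)$, and

$$\nabla\tilde E=\operatorname{grad}E+O\big((\|h\|/\epsilon)^\alpha\big). \tag{7}$$

The last term of (5) is $C^{1,\alpha}$, since $(a,b)\mapsto\|(a_+,b)\|^{1+\alpha}$ is. Thus (5) is a $C^{1,\alpha}$ function of the point and the jet of the stated order, near every pair that arises for small $\epsilon$. On $\mathcal F$, it satisfies $P=E$ and $\nabla P=\operatorname{grad}E$.

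We next prove (6). By Lemma II.1, the last term of (5) contributes at least

$$\tfrac c2\,\epsilon^{-2}w^{\alpha/2}\|\nabla w\|$$

to $\nabla w'\nabla P$. If $w\ge\epsilon^2$, this is at least $\frac c2\epsilon^{\alpha-2}\|\nabla w\|$. It then dominates the other terms, whose gradients are $O(1)$ because $\nabla[\chi(w/\epsilon^2)]=O(1/\epsilon)$.

If $0<w<\epsilon^2$, the other terms add up to $\tilde E$. By (A2),

$$\nabla w'\operatorname{grad}E=2\sum_j(g_j)_+J_j'\operatorname{grad}E\ge0.$$

The error in (7) contributes $O(\epsilon^{-\alpha}w^{\alpha/2})\|\nabla w\|$, which is again dominated. This proves (6).

Hence $w$ is nonincreasing along every trajectory in $\mathcal D$. Since $\mathcal F$ is a compact subset of the interior of $\mathcal D$, the rule is anytime. Under (A4), $\dot f=-q'\operatorname{grad}E\le0$ on $\mathcal F$, so it is monotone.

By (6) and (A3), the critical points of $P$ are the KKT points, and $P=f$ at them. In particular, $P$ equals the optimal value $f^*$ at each solution of (1). On the boundary of $\mathcal D$, $w$ is bounded away from zero, so $P>f^*$ there for small $\epsilon$. Every minimizer of $P$ is therefore interior, hence a KKT point, where $P=f\ge f^*$. So the two sets of minimizers coincide. ∎

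## V. Cores via Tilted Envelopes

We now construct the cores. The matrix $N$ provides a direction that points inward for all active constraints at once. Indeed, since $J'J=N-G^2$,

$$v=-JN^{-1}\mathbf 1\qquad\text{satisfies}\qquad J_j'v=-1+O(g_j^2). \tag{8}$$

For data $\theta=(f,q,g,J,v,B)$, with $B$ a symmetric matrix, define

$$Q_\theta(\xi)=q'\xi+\tfrac12\|\xi\|^2+\tfrac\epsilon2\xi'B\xi+\sqrt\epsilon\,(v'\xi)\,\phi(\xi),$$

$$\Psi^\epsilon(\theta)=f+\epsilon\min_{\xi\in\mathbb R^n}\Big\{Q_\theta(\xi)+\tfrac{2\beta}3\|\xi\|^{3/2}\ :\ g+\epsilon J'\xi\le0\Big\}. \tag{9}$$

We use three variants.

| Variant | $B$ | $\phi(\xi)$ | $\beta$ |
|---|---|---|---|
| (a) | $0$ | $\lVert\xi\rVert$ | $0$ |
| (b) | $\operatorname{Hess}f+\sum_j\lambda_j\operatorname{Hess}g_j$ | $\sqrt{1+\lVert\xi\rVert^2}-1$ | $0$ |
| (c) | $0$ | $\lVert\xi\rVert$ | $1$ |

Differentiating (9) in $x$ produces Hessian terms that may push the state outward, and the tilt along $v$ outweighs them. The tilt can in turn increase $f$. Variant (b) cancels the Hessian terms to first order, so that a quadratic tilt suffices. Variant (c) instead speeds up the descent, at the price of regularity.

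### A. Regularity of the envelope

**Proposition V.1** *(Sensitivity of the subproblem):* The function (9) satisfies (A1), with $\alpha=1$ if $\beta=0$ and $\alpha=1/2$ if $\beta=1$. On the balls in (A1), the minimizer $\xi$ and the multiplier $u$ are unique and $O(1)$, and

$$D\Psi^\epsilon(\theta)=\big(1,\ \epsilon\xi,\ u,\ \epsilon\xi u',\ \epsilon^{3/2}\phi(\xi)\xi,\ \tfrac12\epsilon^2\xi\xi'\big). \tag{10}$$

*Proof:* For both choices of $\phi$, the map $\xi\mapsto\phi(\xi)\xi$ has a globally Lipschitz Jacobian. Hence, for small $\epsilon$, $Q_\theta$ is $\frac12$-strongly convex and has a $2$-Lipschitz gradient.

Choose $\delta>0$ with $N\succeq5\delta^2I$ on $\mathcal F$. Given $x_0\in\mathcal F$, let $S=\{j:g_j(x_0)\ge-\delta\}$. By (2), $\|J(x_0)u\|\ge2\delta\|u\|$ for $u$ supported on $S$. For $\theta$ in the ball, we thus have $\|Ju\|\ge\delta\|u\|$ for such $u$. We also have $g_j\le K\epsilon$ for all $j$, and $g_j\le-\delta/2$ for $j\notin S$.

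Keep only the constraints in $S$. Solving $J_j'\xi=-K$ for $j\in S$ gives a feasible point of size $O(1)$. By strong convexity, the minimizer is then $O(1)$. It satisfies the omitted constraints strictly for small $\epsilon$, so it solves (9). With $y=\beta\xi/\|\xi\|^{1/2}$, read as $0$ at $\xi=0$, the optimality conditions are

$$\nabla Q_\theta(\xi)+y+Ju=0,\qquad u\ge0,\qquad u_j(g_j+\epsilon J_j'\xi)=0\ \text{ for all } j. \tag{11}$$

The multiplier is supported on $S$, and hence is unique and $O(1)$.

Take $\theta,\hat\theta$ in the ball. Put $\eta=\|\theta-\hat\theta\|/\epsilon\le2K$, and let $\Delta$ denote differences between their solutions. Subtracting the stationarity conditions gives

$$\nabla Q_\theta(\xi)-\nabla Q_\theta(\hat\xi)+\Delta y+J\Delta u=O(\eta).$$

In particular, $\Delta u=O(\|\Delta\xi\|+\|\Delta y\|+\eta)$. Feasibility and complementarity give

$$\Delta u'\big(g-\hat g+\epsilon J'\xi-\epsilon\hat J'\hat\xi\big)\ge0,$$

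so that $\Delta u'J'\Delta\xi\ge-O(\eta)\|\Delta u\|$. Multiplying the difference of the stationarity conditions by $\Delta\xi$ now yields

$$\tfrac12\|\Delta\xi\|^2+\Delta y'\Delta\xi\le O(\eta)\big(\|\Delta\xi\|+\|\Delta y\|+\eta\big).$$

If $\beta=0$, it follows that $\Delta\xi$ and $\Delta u$ are $O(\eta)$. If $\beta=1$, then $\xi=\|y\|y$, and

$$\Delta y'\Delta\xi=\tfrac12(\|y\|+\|\hat y\|)\big(\|\Delta y\|^2+(\|y\|-\|\hat y\|)^2\big)\ge\tfrac12\|\Delta y\|^3.$$

Young's inequality gives $\|\Delta\xi\|^2+\|\Delta y\|^3=O(\eta^{3/2})$, so $\Delta\xi$ and $\Delta u$ are $O(\eta^{1/2})$.

Finally, the Lagrangian

$$\mathcal L(\theta,\xi,u)=f+\epsilon Q_\theta(\xi)+\tfrac{2\beta\epsilon}3\|\xi\|^{3/2}+u'(g+\epsilon J'\xi)$$

is affine in $\theta$, with coefficients given by the right side of (10). The saddle-point inequalities give

$$\mathcal L(\hat\theta,\hat\xi,u)-\mathcal L(\theta,\hat\xi,u)\le\Psi^\epsilon(\hat\theta)-\Psi^\epsilon(\theta)\le\mathcal L(\hat\theta,\xi,\hat u)-\mathcal L(\theta,\xi,\hat u).$$

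Continuity of $(\xi,u)$ proves (10), and the estimates above prove (A1). ∎

### B. Feasibility and descent

**Proposition V.2** *(Tilted envelopes are cores):* Variant (a) is a core of order $1$ and exponent $1$. Variant (b) is a monotone core of order $2$ and exponent $1$. Variant (c) is a monotone core of order $1$ and exponent $1/2$.

*Proof:* Let $x\in\mathcal T$. The vector $\nabla\phi(\xi)$ is parallel to $\xi$ and has norm at most one. So (11) reads

$$q+Ju+\epsilon B\xi+\sqrt\epsilon\,\phi(\xi)v+\kappa\xi=0, \tag{12}$$

with the positive scalar $\kappa=1+O(\sqrt\epsilon)+\beta\|\xi\|^{-1/2}$. We take $\kappa=1$ if $\xi=0$. All other terms in (12) lie in the range of $\Pi$, so $\xi$ does too. Since $\xi$ is bounded, $\|\xi\|^2=O(\phi(\xi))$. The chain rule and (10) give

$$\operatorname{grad}E=q+Ju+\epsilon\Big(\operatorname{Hess}f+\sum_ju_j\operatorname{Hess}g_j\Big)\xi+O(\epsilon\phi(\xi)).$$

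We claim that the Hessian term equals $\epsilon B\xi+O(\epsilon\phi(\xi))$. This is immediate in (a) and (c). In (b), equation (12) gives $q+Ju=O(\|\xi\|)$, and complementarity gives $Gu=O(\|\xi\|)$. Hence

$$N(u-\lambda)=J'(q+Ju)+G^2u=O(\|\xi\|),$$

which proves the claim. Using (12), we obtain in all variants

$$-\operatorname{grad}E=\kappa\xi+\sqrt\epsilon\,\phi(\xi)\big(v+O(\sqrt\epsilon)\big). \tag{13}$$

If $g_j\ge0$, then $g_j=O(\epsilon)$ and $J_j'\xi\le-g_j/\epsilon\le0$. By (8) and (13), $J_j'\operatorname{grad}E\ge\frac12\sqrt\epsilon\,\phi(\xi)$. This proves (A2).

Since $\phi(\xi)\le\|\xi\|$, (13) also shows that $\operatorname{grad}E=0$ exactly when $\xi=0$. At a feasible point, (11) with $\xi=0$ is the KKT system of (1), and it gives $E=f$. This proves (A3).

For $x\in\mathcal F$, the point $0$ is feasible in (9) and has cost zero. Strong convexity therefore gives

$$-q'\xi\ge\tfrac14\|\xi\|^2+\tfrac{2\beta}3\|\xi\|^{3/2}.$$

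In (b), $\kappa\ge\frac12$ and $\phi(\xi)\le\frac12\|\xi\|^2$. In (c), $\kappa\ge\|\xi\|^{-1/2}$ for $\xi\ne0$. In both cases, $-\kappa q'\xi\ge\frac14\phi(\xi)$. By (13), for small $\epsilon$,

$$q'\operatorname{grad}E\ge\tfrac15\phi(\xi), \tag{14}$$

which proves (A4). ∎

The tilt also absorbs the curvature of the constraints over a finite step.

**Proposition V.3** *(Feasibility of gradient descent):* Let $p=0$, and let $P$ be given by (5) with variant (a) or (b). For small $\epsilon$ and $0<t\le\epsilon/2$, the iteration $x^+=x-t\nabla P(x)$ maps $\mathcal F$ into $\mathcal F$. With variant (b), $f$ is nonincreasing along feasible iterates, and all their limit points are KKT points.

*Proof:* The step has length $O(\epsilon)$, so it stays in $\mathcal D$. Also $\|\nabla P\|^2=O(\phi(\xi))$ by (13). Taylor's theorem, (8), (13) and the inequality $\epsilon J_j'\xi\le-g_j$ give

$$g_j(x^+)\le(1-t\kappa/\epsilon)g_j+t\sqrt\epsilon\,\phi(\xi)\big(-1+O(g_j^2)+O(\sqrt\epsilon)\big).$$

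Since $\kappa\le3/2$, the first term is at most $-|g_j|/4$ and absorbs the term in $g_j^2$. Thus $g_j(x^+)\le0$. In (b), (14) similarly gives $f(x^+)\le f(x)-t\phi(\xi)/6$. Summing over the iterations shows that $\phi(\xi)\to0$, and hence $\nabla P\to0$. ∎

### C. Feasible sets without corners

Without corners no tilt is needed, and the inequality part of (3) is already a monotone core. The verification of (A2) below extends the scalar case of [1, Prop. II.3].

**Proposition V.4** *(Cores in the absence of corners):* If no inequality is active anywhere on $\mathcal F$, then $E=f$ is a monotone core of order $0$ and exponent $1$. If $\mathcal F$ has no corner, then $g$ can be replaced by one inequality, with the same feasible set and KKT points, for which there is a monotone core of order $1$ and exponent $1$.

*Proof:* In the first statement, (A2) is vacuous for small $\epsilon$ and the other conditions are immediate.

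For the second, take a smooth function $\rho$ that vanishes on $(-\infty,-1]$, has positive derivative elsewhere, and satisfies $\rho(0)=1$. By compactness, for small $\delta>0$, at most one $g_j$ exceeds $-\delta$ at any feasible point. Likewise, EMFCQ remains true with $g_j\ge-\delta$ in place of $g_j\ge0$. The constraint $\sum_j\rho(g_j/\delta)-1\le0$ then gives the same feasible set and KKT points, and satisfies both constraint qualifications.

We may thus assume $m=1$. Take $\theta=(f,g,\lambda)$ and

$$u=(\lambda+g/\epsilon)_+,\qquad \Psi^\epsilon=f+\tfrac\epsilon2(u^2-\lambda^2).$$

Then $D\Psi^\epsilon=(1,u,\epsilon(u-\lambda))$, which gives (A1). With $\xi=-q-uJ$,

$$\operatorname{grad}E=-\xi+\epsilon(u-\lambda)\operatorname{grad}\lambda.$$

The identity $ug=\epsilon u(u-\lambda)$ and (2) give $-J'\xi=(N-\epsilon ug)(u-\lambda)$. On $\mathcal T$, it follows that

$$u-\lambda=O(\|\xi\|),\qquad \operatorname{grad}E=-\xi+O(\epsilon\|\xi\|),\qquad J'\operatorname{grad}E=(N+O(\epsilon))(u-\lambda).$$

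If $g\ge0$, then $u\ge\lambda$, which proves (A2). On $\mathcal F$, $\operatorname{grad}E=0$ forces $\xi=0$, $u=\lambda$ and $ug=0$, so the point is KKT and $E=f$. Conversely, at a KKT point $u=\lambda$ and $\xi=0$. This proves (A3). Finally, on $\mathcal F$,

$$q'\operatorname{grad}E=(1+O(\epsilon))\|\xi\|^2-(N+O(\epsilon))\,ug/\epsilon\ge0,$$

which is (A4). ∎

## VI. The Minimal Order of a Penalty Rule

We now show that none of the derivatives used above can be spared. Let $\mathcal Z$ be the open convex set of $3$-jets $z=(z_0,z_1,z_2,z_3)$ with

$$|z_0|<2,\qquad \|z_1\|<1+2\max_{\mathcal F}\|\nabla g\|,\qquad \|z_2-3I\|<2,\qquad \|z_3\|<\frac1{2\operatorname{diam}\mathcal D}.$$

Our test objectives are the cubic polynomials whose jet at some feasible point lies in $\mathcal Z$. They are strongly convex on the convex hull of $\mathcal D$. They also form a bounded family, so one value of $\epsilon$ serves them all.

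Let $\Phi(x,z_0,\dots,z_k)$, with $k\le2$, be $C^1$ near $\mathcal F\times\mathcal Z$. If $f$ has jet $z$ at $x$, the gradient of $\Phi(\cdot,j^kf(\cdot))$ at $x$ is

$$V(x,z)=\Phi_x+\sum_{i=0}^kz_{i+1}[\Phi_{z_i}], \tag{15}$$

where the brackets denote contraction in $i$ indices. Put $W=\Pi V$. We call $\Phi$ *admissible* if, on $\mathcal F\times\mathcal Z$,

**(B1)** $W=0$ if and only if $x$ is a KKT point for an objective with gradient $z_1$;

**(B2)** $J_j'W\ge0$ whenever $g_j(x)=0$.

We call it *monotone* if also

**(B3)** $z_1'W\ge0$.

**Proposition VI.1** *(Equalities cost one derivative):* An exact anytime rule of order $k\le2$ yields an admissible function of order $k$ and of the same class, which is monotone if the rule is. If $p\ge1$, then $k\ge1$ and there is such a function of order $k-1$.

*Proof:* Take $\Phi=\Phi^\epsilon$, with $\epsilon$ suitable for all test objectives. By Peano's theorem, a trajectory starts at each $x\in\mathcal F$, and it remains feasible. Differentiating $h$ at time zero gives $\nabla h'V=0$, so $V=W$. Differentiating $g_j$ gives (B2), and differentiating $f$ gives (B3) if the rule is monotone. Exactness gives (B1).

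Let $p\ge1$ and $\nu=\nabla h_1(x)\ne0$. The function $\nu'V$ is affine in $z_{k+1}$ and vanishes on an open set, so its linear part is zero. Evaluating that part at $y^{\otimes(k+1)}$ gives

$$(\nu'y)\,\langle\Phi_{z_k},y^{\otimes k}\rangle=0\qquad\text{for all }y\in\mathbb R^n. \tag{16}$$

Hence the symmetric tensor $\Phi_{z_k}$ vanishes on $\mathcal F\times\mathcal Z$.

If $k=0$, then $W$ does not depend on $z_1$. It vanishes at $z_1=0$, so by (B1) every $z_1$ satisfies the KKT conditions. But $p<n$, and by LICQ a nonzero vector in the range of $\Pi$ and its negative cannot both do so. Thus $k\ge1$.

Obtain $\hat\Phi$ from $\Phi$ by freezing $z_k$ at the center of its ball. For an objective with jet $z\in\mathcal Z$ at $x$, the penalty functions given by $\Phi$ and $\hat\Phi$ agree on $\mathcal F$ near $x$. By LICQ, the initial velocities of feasible curves from $x$ span the range of $\Pi(x)$. So $\Phi$ and $\hat\Phi$ have the same $W$. ∎

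**Proposition VI.2** *(An active inequality costs one derivative):* If $g_j(x)=0$ at some $x\in\mathcal F$, there is no admissible function of order $0$.

*Proof:* At order $0$, $W$ is affine in $z_1$. By (B1), it vanishes at $z_1=0$ and at $z_1=-J_j$. It therefore vanishes at $z_1=J_j$. By LICQ, that gradient requires the multiplier $-1$, contradicting (B1). ∎

The obstruction at a corner comes from objectives with one large and one small multiplier. On the face of the first constraint, an inward velocity is needed to withstand the unknown Hessian, and the large multiplier makes it costly. This limits the rate at which $\Phi$ can change with the small multiplier.

**Proposition VI.3** *(Descent at a corner costs one more derivative):* If $\mathcal F$ has a corner and $\alpha>1/2$, there is no monotone admissible function of order $1$ and class $C^{1,\alpha}$.

*Proof:* Suppose $\Phi$ is such a function. Constants in this proof may depend on it. By LICQ, we can move to a feasible point where exactly two inequalities, say $g_1$ and $g_2$, are active. Parametrize the face $\{x\in\mathcal F:g_1=0\}$ near that point by smooth coordinates

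$$\zeta\in[0,\delta]\times[-\delta,\delta]^{n-p-2},$$

whose first entry is $s=-g_2$. For small $\delta$, the other inequalities remain inactive. The matrix $X=\partial x/\partial\zeta$ satisfies $X'J_1=0$ and $X'J_2=-e_1$. Its columns together with $J_1$ form a basis of the range of $\Pi$.

For $|z_0|\le1$ and $0\le r\le r_0\le1$, set

$$z_1=-J_1-rJ_2,\qquad \psi(\zeta,z_0,r)=\Phi(x(\zeta),z_0,z_1),$$

with $J$ evaluated at $x(\zeta)$. The KKT conditions hold for this gradient exactly when $rs=0$.

*Step 1: a differential inequality.* Take $z_2=3I+H$, with $H$ symmetric and $\|H\|\le1$. Then

$$W=a+\Pi Hb,\qquad b=\Phi_{z_1},\qquad a=\Pi(\Phi_x+\Phi_{z_0}z_1+3b).$$

Neither $a$ nor $b$ depends on $H$. Choosing for $H$ a symmetric orthogonal matrix that sends $b$ in the direction of $-J_1$, condition (B2) gives $J_1'a\ge\|J_1\|\|b\|$. Condition (B3) with $H=0$ gives $J_1'a\le-rJ_2'a$. Hence

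$$\|b\|+|J_1'a|=O(r\|a\|). \tag{17}$$

Since $X'z_1=re_1$, the chain rule gives

$$\psi_r=-J_2'b,\qquad \nabla_\zeta\psi+r\psi_{z_0}e_1=X'a+O(\|b\|). \tag{18}$$

We also have $\|a\|=O(\|X'a\|+|J_1'a|)$. For small $r_0$, these relations give a constant $C$ such that

$$\|a\|\le C\|\nabla_\zeta\psi+r\psi_{z_0}e_1\|,\qquad |\psi_r|\le Cr\|\nabla_\zeta\psi+r\psi_{z_0}e_1\|. \tag{19}$$

*Step 2: boundary values.* Where $rs=0$, condition (B1) gives $a=0$, and then (17) gives $b=0$. At $r=0$, (18) shows that $\psi$ is independent of $\zeta$, say $\psi=\psi^0(z_0)$. At $s=0$, it shows that $\psi_r=0$. Using (18) once more,

$$\psi=\psi^0(z_0),\qquad \psi_s=-r\,\frac{d\psi^0}{dz_0}\qquad\text{at }s=0. \tag{20}$$

*Step 3: $\psi^0$ is constant.* Since $\alpha>1/2$, we can choose $\tau$ with $1/\alpha<\tau<2$. Fix $z_0$, take $r_1>0$ small, and put $s_1=r_1^\tau$. For $r\le r_1$, (19) gives

$$|\psi_r|\le Cr_1\|\nabla_\zeta\psi\|+O(r_1^2).$$

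Because $\tau<2$, the ball of radius $Cr_1^2$ about $s_1e_1$ lies in the coordinate domain. Lemma II.2 yields

$$\psi(s_1e_1,z_0,r_1)-\psi^0(z_0)=O(r_1^3).$$

By (20) and the Hölder continuity of $\psi_s$, the same difference equals

$$-r_1s_1\frac{d\psi^0}{dz_0}+O(s_1^{1+\alpha}).$$

Therefore $d\psi^0/dz_0=O(r_1^{2-\tau}+r_1^{\alpha\tau-1})$. Letting $r_1\to0$ shows that $\psi^0$ is constant.

*Step 4: contradiction.* By (19), $|\psi_r|\le2C\|\nabla_{(\zeta,z_0)}\psi\|$. Apply Lemma II.2 with $M=0$, in the variables $(\zeta,z_0)$, on a small cone whose base is centered at $(\frac\delta2e_1,0)$. By Step 3, $\psi$ is constant on the base, and hence on the cone. At an interior point of the cone, (19) gives $a=0$, although $rs>0$. With $H=0$, this contradicts (B1). ∎

We can now state the main result. Let $\iota_{\rm mix}=1$ if $p\ge1$ and some inequality is active somewhere on $\mathcal F$. Let $\iota_{\rm cor}=1$ if $\mathcal F$ has a corner. Each indicator is $0$ otherwise.

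**Theorem VI.4** *(Minimal order of anytime exact penalty rules):* Under the standing assumptions, the following hold for every $\alpha\in[0,1]$.

(i) The least order of an exact anytime rule of class $C^{1,\alpha}$ is $1+\iota_{\rm mix}$.

(ii) The least order of an exact monotone rule of class $C^{1,\alpha}$ is

$$\begin{cases}1+\iota_{\rm mix}&\text{if }\alpha\le1/2,\\ 1+\iota_{\rm mix}+\iota_{\rm cor}&\text{if }\alpha>1/2.\end{cases}$$

*Proof:* Suppose first that no inequality is ever active. Then $p\ge1$, since otherwise $\mathcal F$ would be both open and compact. Propositions V.4 and IV.1 give an exact monotone $C^{1,1}$ rule of order $1$, and Proposition VI.1 excludes order $0$.

Otherwise, $\iota_{\rm mix}=1$ exactly when $p\ge1$, so Proposition IV.1 adds $\iota_{\rm mix}$ to the order of a core. Variant (a) of Proposition V.2 gives the upper bound in (i). For the upper bound in (ii), use variant (c) if $\alpha\le1/2$. If $\alpha>1/2$, use variant (b) when there is a corner and Proposition V.4 when there is none.

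Conversely, by Proposition VI.1, an exact anytime rule of order $\iota_{\rm mix}$ would yield an admissible function of order $0$. Proposition VI.2 excludes this. An exact monotone rule of order $1+\iota_{\rm mix}$ would yield a monotone admissible function of order $1$. Proposition VI.3 excludes this when $\iota_{\rm cor}=1$ and $\alpha>1/2$. ∎

*Remark 2 (The two failures of the classical penalty function):* The negative statement in [1, Prop. II.3] covers several inequalities, as well as inequalities combined with equalities. These cases are different in nature. The first can be repaired with the same first-order information and the same regularity as (3). The second cannot be repaired by any first-order rule, and in particular by any first-order choice of multiplier functions in (3). •

## VII. An Example in Resource Allocation

We show that the largest order occurs in an elementary network problem. Let $n\ge3$ agents share one unit of a resource:

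$$\min\ \sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad \mathbf 1'x=1,\quad x\ge0.$$

Take $\mathcal D=\{x:\|x\|_\infty\le2,\ \mathbf 1'x\ge1/2\}$. Every point of $\mathcal D$ has a positive coordinate $x_i$. This gives LICQ, and also EMFCQ with $y=\mathbf 1-ne_i$. Both indicators equal one. Preserving feasibility therefore takes order two, and adding descent with a Lipschitz gradient takes order three.

The lower bounds persist for rules that are only required to handle separable, strongly convex costs. To see this, restrict $z_2$ and $z_3$ to diagonal tensors in Section VI. Nondiagonal tensors were used in only two places.

- In (16), we now have $\nu=\mathbf 1$. Taking $y=e_i$ shows that the diagonal entries of $\Phi_{z_k}$ vanish, which suffices to freeze $z_k$ among diagonal jets.
- In Proposition VI.3, every entry of $J_1=\mathbf 1/n-e_1$ has modulus at least $1/n$. Diagonal matrices $H$ with entries $\pm1$ then give $J_1'a\ge\|b\|/n$, which suffices for (17).

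In the matching construction, $\Pi=I-\mathbf 1\mathbf 1'/n$ and $B=\Pi\operatorname{diag}(f_i^{(2)}(x_i))\Pi$. Third derivatives enter only through $\tilde\theta$, which replaces $f_i^{(2)}(x_i)$ by

$$f_i^{(2)}(x_i)-\frac{\mathbf 1'x-1}{n}\,f_i^{(3)}(x_i).$$

## VIII. Conclusions

We have shown that the gradient flow of a smooth exact penalty function can preserve general nonlinear constraints and decrease the objective, and we have determined the differential information this requires. The answer depends on the feasible set only through whether it mixes equalities with inequalities and whether it has corners. The cost of corners disappears precisely at Hölder exponent $1/2$. Our constructions are centralized. It remains open whether their gradients can be estimated over a network, as in [1], without losing exact feasibility, and how the minimal order changes when LICQ fails.

## Appendix

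*Proof of Lemma II.1.* Consider the triples $(x,a,b)$ with $x\in\mathcal D$, $a\ge0$, $a_jg_j(x)\ge0$ for all $j$, and $\|(a,b)\|=1$. They form a compact set on which $\nabla g\,a+\nabla h\,b\ne0$. Indeed, if this vector vanished, multiplying by the vector in EMFCQ would give $a=0$, and then $b=0$. Its norm is therefore bounded away from zero. Taking $(a,b)=(g_+,h)/\sqrt w$ proves the first bound.

Near a feasible point, LICQ makes $h$ and the inequalities active there part of a smooth coordinate system. Setting $h$ and the positive ones among these $g_j$ to zero produces a feasible point within $O(\sqrt w)$. Finitely many such neighborhoods cover $\mathcal F$, and $w$ is bounded away from zero on the rest of $\mathcal D$. This proves the second bound. ∎

*Proof of Lemma II.2.* Let $\hat M>M$, and suppose that $\psi-\hat Mr$ attains its maximum over the cone at a point with $r>0$. From that point, a short step in any direction $(Ly,-1)$ with $\|y\|\le1$ stays in the cone. Hence $L\|\nabla_\zeta\psi\|-\psi_r+\hat M\le0$, contrary to the hypothesis. The maximum is thus attained on the base, and $\psi\le\psi^0+\hat Mr$. Let $\hat M\downarrow M$ and repeat the argument for $-\psi$. ∎
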